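\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Y}{\mathbf{Y}}

\title{The exact efficiency bound of the signatures-based spatial autoregressive model with correlated Gaussian curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\linewidth}{0.4pt}\\
We determine how well the spatial parameter can be estimated in a spatial autoregressive model whose functional covariate acts through an untruncated signature series. The errors are Gaussian, the curves form a separable Gaussian field with summable spatial correlations, and the spatial weights satisfy regularity conditions.\\
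The classical semiparametric information turns out to be too optimistic. The exact local asymptotic minimax bound is obtained by centering the spillover matrix among the pairs of sites whose curves are equally correlated. The lower bound holds even if the law of the curves is known and the truncation error at order $D$ decays like $\exp(-D^a)$, $a<1/2$. When the corrected information is positive, an estimator with slowly growing tuning parameters attains it uniformly over any $\mathcal L^4$-compact class of functionals. For paired sites, where it can vanish, the minimax rate over a class of very smooth functionals is $N^{-1/4+o(1)}$.\\
\rule{\linewidth}{0.4pt}

\section{Introduction}

Many spatial data sets attach to each of $N$ sites a real response $Y_i$ and a curve $X_i$. A standard tool for such data is the spatial autoregressive (SAR) model
\begin{equation}\label{model}
Y_i=\rho^*\sum_{j=1}^N v_{ij}Y_j+f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,N,
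\end{equation}
where $V=(v_{ij})$ is a known weight matrix and $\rho^*$ measures the interaction between neighbors. Lee (2004, 2007) developed the theory for linear regressors, and Ahmed et al.\ (2022) extended it to linear functionals of a curve.

Following Fermanian (2022), Frévent (2023) proposed to take for $f^*$ an infinite linear combination of the signature coefficients of the curve, which allows essentially any nonlinear effect. She gave root-$N$ limit laws for quasi-maximum likelihood estimators (QMLE), either when the series is finite (PenSSAR) or under rate conditions on its tail (ProjSSAR). The later guarantees of Frévent and Dabo (2024) and Frévent (2025) rest on assumptions of the same two kinds. Mutis et al.\ (2026) use a finite projection of independent curves. Nonlinear effects of finite-dimensional covariates are treated by Su and Jin (2010), and by Geniaux (2026) on a fixed spline basis. Horvath et al.\ (2026) control the truncation error of signature regression without a spatial lag.

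These results leave aside the main difficulty of Model (\ref{model}). Neighboring curves are usually correlated, so any part of $f^*$ that has not been learned produces correlated residuals, which look like spatial interaction (McMillen, 2003). Moreover, a nonlinear functional of a curve can in general be learned only very slowly. How much information on $\rho^*$ is then left?

We answer this question for Gaussian errors and separable Gaussian fields of curves, under the conditions of Section \ref{sec:model}. Let $G=V(I-\rho^*V)^{-1}$ be the spillover matrix. The classical calculation removes from $G$ the average of its diagonal. We prove that one must also remove its average over every class of pairs of sites whose curves are equally correlated (Theorem \ref{th:lower}), and that nothing more is lost (Theorem \ref{th:upper}). The loss is the same for every finite order of smoothness of $f^*$, and for many classes of infinite smoothness. When it is positive, an estimator that behaves like the QMLE at a single finite signature series cannot be uniformly root-$N$ consistent on any neighborhood of finite smoothness (Theorem \ref{th:qmle}).

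Ritov and Bickel (1990) and Robins and Ritov (1997) showed that semiparametric information bounds can be unattainable, and we use their method of random perturbations. That a rough mean can imitate a change of variance appears in Wang et al.\ (2008). That the high-degree part of an inner-product kernel acts like white noise on independent points is due to El Karoui (2010) and Ghorbani et al.\ (2021). The new step here is that on correlated curves, a very smooth functional can imitate any small covariance pattern that is a function of the correlation of the curves. This yields the exact constant. Our estimator builds on the linear and quadratic moments of Lee (2007), the removal of the diagonal in Lin and Lee (2010), and the root estimator of Jin and Lee (2012).

Section \ref{sec:model} presents the model, the bound and the estimator. Section \ref{sec:designs} applies them to lattices and to paired sites, and Section \ref{sec:disc} discusses the results. The proofs are in the Appendix.

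\section{The signatures-based spatial autoregressive model}\label{sec:model}

\subsection{Concept of signatures}

Let $X:[0,1]\to\mathbb R^p$ be a continuous process with law $\mu$ and $X(0)=0$. We add time as a channel, $X^{(0)}(t)=t$. We suppose that $X$ has bounded variation, or that it is a semimartingale, in which case the integrals are of Stratonovich type. The norm of $\mathcal L^q(\mu)$ is written $\|\cdot\|_q$.

\begin{definition}
The signature coefficient of order $d$ along $(i_1,\dots,i_d)\in\{0,\dots,p\}^d$ is
$$\mathcal S_{(i_1,\dots,i_d)}(X)=\int_{0<t_1<\dots<t_d<1}\mathrm dX^{(i_1)}(t_1)\cdots\mathrm dX^{(i_d)}(t_d).$$
We denote by $\Sigma_D$ the space of those linear combinations of $1$ and of the coefficients of order at most $D$ that belong to $\mathcal L^4(\mu)$.
\end{definition}

By the shuffle identity, a product of coefficients of orders $d$ and $d'$ is a linear combination of coefficients of order $d+d'$ (Lyons et al., 2007). The coefficients
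$$m_{a,l}(X)=\int_0^1t^{l-1}\,\mathrm dX^{(a)}(t)=(l-1)!\,\mathcal S_{(0,\dots,0,a)}(X),\qquad 1\le a\le p,\ l\ge1,$$
have order $l$, are linear in $X$, and together determine $X$. Let $\mathcal M_d$ be the $\sigma$-field generated by the $m_{a,l}$ with $l\le d$, and let $\mathcal H_d$ be the space of polynomials of degree at most $d$ in these variables. If $\mu$ is Gaussian, then $\mathcal H_d\subset\Sigma_{d^2}$ and $\bigcup_d\mathcal H_d$ is dense in $\mathcal L^4(\mu)$. Every $f\in\mathcal L^4(\mu)$ is then a limit of finite signature series, and we measure its smoothness by the speed of convergence.

\begin{definition}
A sequence $1\le\omega_1\le\omega_2\le\cdots$ is \emph{admissible} if $\omega_D\to\infty$ and $\ln\omega_D=o(\sqrt D)$. We then set
$$\|f\|_\omega=\|f\|_4+\sup_{D\ge1}\ \omega_D\inf_{\psi\in\Sigma_D}\|f-\psi\|_4 .$$
\end{definition}

Examples are $\omega_D=D^s$ with $s>0$ and $\omega_D=\exp(D^a)$ with $0<a<1/2$. Balls of $\|\cdot\|_\omega$ are relatively compact in $\mathcal L^4(\mu)$, because each $\Sigma_D$ has finite dimension.

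\subsection{Model}

We observe $(X_i,Y_i)_{i\le N}$ from Model (\ref{model}), with $f^*\in\mathcal L^4(\mu)$ and $\rho^*$ in a compact interval $\mathcal R$. The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the curves. All matrices depend on $N$. We put $S(\rho)=I-\rho V$ and $G(\rho)=VS(\rho)^{-1}$.

For a matrix $M$, let $M^s=(M+M^\top)/2$, let $\|M\|_F$ be the Frobenius norm, and let $\|M\|_*$ be the largest absolute row or column sum, which dominates the operator norm. For a function $\Phi$, the matrix $\Phi[M]$ has entries $\Phi(M_{ij})$. A functional in bold type is the vector of its values, as in $\bm f=(f(X_i))_{i\le N}$, and $|\cdot|$ is the Euclidean norm.

\subsubsection{The efficiency bound}

\paragraph{Assumptions and results}\mbox{}\\
Pairs of sites whose curves are equally correlated are grouped into \emph{shells}. The shells are known, disjoint, symmetric subsets of $\{1,\dots,N\}^2$, one of which is the diagonal. The typical shell is the set of pairs at a given distance. Let $B(\rho)$ be the matrix whose entry $(i,j)$ is the average of $G(\rho)$ over the shell containing $(i,j)$, or $0$ if there is no such shell. Put
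$$A(\rho)=G(\rho)^s-B(\rho).$$
We assume that (\textbf{Assumptions I}):
\begin{itemize}
\item[i.] $\|V\|_*$ and $\sup_{\rho\in\mathcal R}\|S(\rho)^{-1}\|_*$ are bounded.
\item[ii.] The curves are jointly Gaussian, with a common law $\mu$ that does not depend on $N$, and
$$\operatorname{Cov}(X_i(s),X_j(t))=R_{ij}\operatorname{Cov}(X(s),X(t)).$$
Here $\|R\|_*$ is bounded, and $|R_{ij}|\le\bar r<1$ for $i\ne j$.
\item[iii.] For every $J$, the vector $(m_{1,1}(X),\dots,m_{1,J}(X))$ has a nonsingular covariance matrix.
\item[iv.] $R_{ij}=0$ outside the shells, and $R_{ij}$ varies by at most $CN^{-1/2}$ within each shell. The norms $\|B(\rho)\|_*$ and $\|\partial_\rho B(\rho)\|_*$ are bounded uniformly in $\rho$.
\item[v.] For every $\rho$ and $\eta>0$ there is a continuous function $\Phi$, vanishing near $0$, such that $\limsup_N N^{-1}\|B(\rho)-\Phi[R]\|_F^2\le\eta$.
\item[vi.] There is $c>0$ such that, for all $\rho,\rho'\in\mathcal R$ and $a\in\mathbb R$,
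$$\|S(\rho)^\top S(\rho)-aS(\rho')^\top S(\rho')\|_F^2\ge cN(\rho-\rho')^2.$$
\end{itemize}
Condition (iii) says that the curves are infinite-dimensional; it holds for Brownian and Ornstein--Uhlenbeck curves. Condition (v) says that the shell averages stabilize. Condition (vi) is an identification condition, used only for a preliminary estimator. Section \ref{sec:designs} checks the conditions on examples.

For a parameter $(\rho,f,\sigma)$, with all matrices evaluated at $\rho$, let
$$L_N=\min_{\psi\in\mathcal L^2(\mu)}\frac1N\E|G\bm f-\bm\psi|^2,\qquad H=G^s-\frac{\tr G}{N}I .$$
The score for $\rho$ is $\sigma^{-2}\{(G\bm f)^\top\eps+\eps^\top G\eps\}-\tr G$. The scores for $f$ and $\sigma^2$ are multiples of $\bm\psi^\top\eps$ and of $|\eps|^2-N\sigma^2$. Projecting them out gives the classical semiparametric information per site,
$$\I_N^{\rm cl}=\frac{L_N}{\sigma^2}+\frac2N\|H\|_F^2 .$$
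We show that the information actually available is
\begin{equation}\label{info}
\I_N=\frac{L_N}{\sigma^2}+\frac2N\|A\|_F^2=\I_N^{\rm cl}-\frac2N\sum_{i\ne j}B_{ij}^2 .
\end{equation}
Let $\mathcal U_\kappa=\{(\rho,f):\rho\in\mathcal R,\ |\rho-\rho^*|\le\kappa,\ \|f-f^*\|_\omega\le\kappa\}$, and let $\mathcal N$ denote a standard normal variable.

\begin{theorem}\label{th:lower}
Suppose that \textbf{Assumptions I(i)-(v)} hold, that $\rho^*$ is interior to $\mathcal R$, and that $\I_N\to\I\ge0$ at $(\rho^*,f^*,\sigma)$. For every admissible $\omega$, all $\kappa,c>0$ and every sequence of estimators $\hat\rho$,
$$\limsup_{N\to\infty}\ \inf_{(\rho,f)\in\mathcal U_\kappa}\PP_{\rho,f}\big(\sqrt N|\hat\rho-\rho|\le c\big)\le\PP\big(|\mathcal N|\le c\sqrt{\I}\big).$$
The estimators may depend on $\mu$, $R$, $\sigma$ and $\mathcal U_\kappa$.
\end{theorem}

The QMLE of a correctly specified finite signature model satisfies, under the conditions of Lee (2004), an expansion
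\begin{equation}\label{qmle}
\sqrt N(\hat\rho-\rho^*)=\frac{c_N}{\sqrt N}\big(z^\top\eps+\eps^\top H\eps\big)+o_{\PP}(1).
\end{equation}
Here $z$ and $c_N$ are functions of the curves, $|z|^2=O_{\PP}(N)$ and $1/c_N=O_{\PP}(1)$. An estimator that is asymptotically linear in the classical efficient score has the same form. The next result applies however the truncation order or the penalty is selected.

\begin{theorem}\label{th:qmle}
Suppose that \textbf{Assumptions I(i)-(v)} hold and that $\liminf_N(\I_N^{\rm cl}-\I_N)>0$ at $\rho^*$. Let $\hat\rho$ satisfy (\ref{qmle}) at the single point $(\rho^*,f^*,\sigma)$. Then, for $\omega_D=D^s$ and all $s,\kappa,c>0$,
$$\inf_{\|f-f^*\|_\omega\le\kappa}\PP_{\rho^*,f}\big(\sqrt N|\hat\rho-\rho^*|\le c\big)\longrightarrow0 .$$
\end{theorem}

\begin{remark}
The mechanism is the following. Slightly more than $\ln N$ signature coefficients per curve suffice to recover all the $R_{ij}$ at once, as inner products. A polynomial of degree $o(\ln N)$ turns these inner products into any prescribed pattern $\Phi[R]$. Such a polynomial is a difference of two covariance kernels of random signature series of order about $(\ln N)^2$. To compete with a change of $\rho$ of size $N^{-1/2}$, these series need only a polynomially small amplitude, so they are negligible in every admissible norm.
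\end{remark}

\subsubsection{An efficient estimator}

\paragraph{Estimation}\mbox{}\\
Let $\mathsf P_d$ be the least squares projection of $\mathbb R^N$ on $\{\bm\psi:\psi\in\mathcal H_d\}$. Partition the space of curves by cutting each $m_{a,l}$, $l\le n$, at the points of $2^{-n}\mathbb Z\cap[-n,n]$. Let $\mathsf C_n$ replace each coordinate of a vector by its average over the sites whose curves lie in the same cell. Given integers $d_0,d,n$, we proceed as follows.
\begin{description}
\item[Step 1] Compute the QMLE $\tilde\rho$, which maximizes over $\mathcal R$
$$\ell(\rho)=-\frac N2\ln|(I-\mathsf P_{d_0})S(\rho)\Y|^2+\ln|\det S(\rho)| .$$
\item[Step 2] Form the instrument $\hat z=G(\tilde\rho)\mathsf P_dS(\tilde\rho)\Y$ and the residuals $\hat u(\rho)=(I-\mathsf P_d)(I-\mathsf C_n)S(\rho)\Y$.
\item[Step 3] Let $\hat\rho$ be the real root closest to $\tilde\rho$ of the quadratic polynomial
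$$U(\rho)=\hat z^\top\hat u(\rho)+\hat u(\rho)^\top A(\tilde\rho)\hat u(\rho),$$
with $\hat\rho=\tilde\rho$ if there is none. Put $\hat\I=-U'(\hat\rho)/|\hat u(\hat\rho)|^2$.
\end{description}
These steps use the shells, but neither $\mu$ nor the values $R_{ij}$.

\paragraph{Assumptions and results}

\begin{theorem}\label{th:upper}
Suppose that \textbf{Assumptions I(i), (ii), (iv), (vi)} hold. Let $\mathcal F$ be any compact subset of $\mathcal L^4(\mu)$, and let $\Theta=\mathcal R\times\mathcal F\times[\sigma_0,\sigma_1]$ with $\sigma_0>0$. There are deterministic sequences $d_0,d,n\to\infty$ such that, along every sequence of true parameters in $\Theta$ with $\liminf_N\I_N>0$,
$$\sqrt{N\I_N}\,(\hat\rho-\rho^*)\overset{d}{\longrightarrow}\mathcal N(0,1)\qquad\text{and}\qquad\hat\I-\I_N=o_{\PP}(1).$$
\end{theorem}

On bounded sets, $\I_N$ is Lipschitz in $(\rho,f)\in\mathcal R\times\mathcal L^2(\mu)$, uniformly in $N$. Taking for $\mathcal F$ the closure of $\{f:\|f-f^*\|_\omega\le1\}$, Theorems \ref{th:lower} and \ref{th:upper} therefore give the exact bound.

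\begin{corollary}
Under the conditions of Theorem \ref{th:lower} and \textbf{Assumption I(vi)}, for every admissible $\omega$ and $c>0$,
$$\lim_{\kappa\to0}\ \limsup_{N\to\infty}\ \sup_{\hat\rho}\ \inf_{(\rho,f)\in\mathcal U_\kappa}\PP_{\rho,f}\big(\sqrt N|\hat\rho-\rho|\le c\big)=\PP\big(|\mathcal N|\le c\sqrt\I\big),$$
and the same holds with $\liminf$ in place of $\limsup$.
\end{corollary}

\begin{remark}
Theorem \ref{th:upper} requires no rate of approximation of $f^*$. Its proof shows that $U(\rho^*)=O_{\PP}(\sqrt N)$ even for fixed $d$ and $n$, when the truncation error does not vanish.
\end{remark}

\section{Application to classical designs}\label{sec:designs}

\subsection{Lattice data}

Let the sites be any distinct points of $\mathbb Z^2$, with distances $d_{ij}$. Let $R_{ij}=r(d_{ij})$, where $r$ is positive, strictly decreasing and summable over the lattice. The shells are the sets of pairs at equal distance. Suppose that $V$ has zero diagonal and bounded range, that $\|V\|_*$ is bounded, and that $\sup_N\sup_{\rho\in\mathcal R}|\rho|\|V\|_*<1$.

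By the Neumann series, the entries of $G$ and of $\partial_\rho G=G^2$ decay exponentially in $d_{ij}$, and so do their shell averages. This gives (i) and (iv). Condition (v) holds when each shell average converges, which is always the case along a subsequence: let $\Phi$ interpolate the limits on finitely many shells and vanish on the others. Condition (vi) holds if the Gram matrix of $I$, $V+V^\top$ and $V^\top V$, divided by $N$, is uniformly positive definite. It also holds if $V$ is symmetric with $\|V\|_F^2\ge cN$, as is seen by diagonalizing $V$.

The information is then
$$\I_N=\frac{L_N}{\sigma^2}+\frac2N\sum_{i,j}\big(G^s_{ij}-\text{average of $G$ at distance }d_{ij}\big)^2 .$$
The covariances of the responses thus help only through differences between pairs at the same distance. The loss $\I_N^{\rm cl}-\I_N$ does not depend on $r$, so an arbitrarily weak correlation of the curves causes all of it. If $V$ is nonnegative and row normalized and $\rho^*\ge0$, then $G\ge V$ entrywise, and the Cauchy--Schwarz inequality bounds the loss away from $0$. For independent curves, on the contrary, the diagonal is the only shell and there is no loss.

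Take a full square with weight $1/4$ on each of the four nearest neighbors, and $\rho^*=0$. Then $\|A\|_F^2=o(N)$, so only the instrumental term $L_N/\sigma^2$ remains. If moreover $f^*$ is constant, then $\I_N^{\rm cl}\to1/2$ while $\I_N\to0$. No estimator is uniformly root-$N$ consistent near this point.

\subsection{Paired sites}

Let the sites form $N/2$ pairs. For partners, $v_{ij}=1$ and $R_{ij}=r\in(0,1)$. All other weights and cross-correlations are zero. Then $A=0$, and $\I_N=0$ when $f^*$ is constant. In this design we can identify the exponent of the minimax rate.

\begin{theorem}\label{th:pairs}
In the paired design, let $\mu$, $r$ and $\sigma$ be known, let \textbf{Assumptions I(ii)-(iii)} hold, and let $\mathcal R\subset(-1,1)$ contain $0$ in its interior. Let $\omega$ be admissible and grow faster than every power of $D$. Put
$$\mathcal F=\big\{f:\ \|f\|_\omega\le1,\ \ \|f-\E(f\mid\mathcal M_J)\|_2\le1/\omega_J\text{ for all }J\big\}.$$
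For every $\eta>0$,
$$\liminf_N\ \inf_{\hat\rho}\sup_{\mathcal R\times\mathcal F}\PP\big(|\hat\rho-\rho|\ge N^{-1/4-\eta}\big)\ge\frac12,\qquad \lim_N\ \inf_{\hat\rho}\sup_{\mathcal R\times\mathcal F}\PP\big(|\hat\rho-\rho|\ge N^{-1/4+\eta}\big)=0 .$$
\end{theorem}

\section{Discussion}\label{sec:disc}

For separable Gaussian curves, leaving the signature series untruncated has an exact price, given by (\ref{info}). The curves are observed, yet their effect on the information is that of an unobserved random effect whose covariance is an unknown function of $R_{ij}$. Root-$N$ inference survives through instruments and through the irregularity of the weights. When the loss is positive, the usual QMLE intervals have worst-case coverage tending to zero over every neighborhood of finite smoothness.

The results are asymptotic, and we have not studied finite samples. The tuning sequences of Theorem \ref{th:upper} come from a diagonal argument and may depend on $\Theta$ and on the design; we give no data-driven choice. Some restriction on $\omega$ is necessary, since the parametric theory applies to finite series of known order, but we do not know whether $\ln\omega_D=o(\sqrt D)$ is the exact frontier. Non-Gaussian errors, and non-Gaussian or non-separable fields of curves, remain to be studied.

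\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ahmed, M.-S., Broze, L., Dabo-Niang, S. and Gharbi, Z. (2022). Quasi-maximum likelihood estimators for functional linear spatial autoregressive models. In \emph{Geostatistical Functional Data Analysis}, 286--328.

El Karoui, N. (2010). The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 1--50.

Fermanian, A. (2022). Functional linear regression with truncated signatures. \emph{J. Multivariate Anal.} 192, 105031.

Frévent, C. (2023). A functional spatial autoregressive model using signatures. arXiv:2303.12378. See also \emph{Electron. J. Statist.} 19 (2025), 4541--4574.

Frévent, C. (2025). Investigating new, signature-based, spatial autoregressive models for functional covariates. arXiv:2511.22414.

Frévent, C. and Dabo, I.-M. (2024). A multivariate spatial regression model using signatures. arXiv:2410.07899.

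Geniaux, G. (2026). Flexible nonlinear spatial autoregressive models under spatial confounding: a gradient boosting approach with closed-form estimation. arXiv:2611.16592.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 1029--1054.

Horvath, B., Su, W., Su, W., Wang, B. and Zhang, R. (2026). How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jin, F. and Lee, L.-F. (2012). Approximated likelihood and root estimators for spatial interaction in spatial autoregressive models. \emph{Reg. Sci. Urban Econ.} 42, 446--458.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.

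Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.

Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. \emph{J. Econometrics} 137, 489--514.

Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. \emph{J. Econometrics} 157, 34--52.

Lyons, T., Caruana, M. and Lévy, T. (2007). \emph{Differential Equations Driven by Rough Paths}. Springer.

McMillen, D. P. (2003). Spatial autocorrelation or model misspecification? \emph{Int. Reg. Sci. Rev.} 26, 208--217.

Mutis, M., Beyaztas, U. and Shang, H. L. (2026). Robust spatial scalar-on-function regression: a Fisher-consistent redescending M-estimation approach. arXiv:2605.00470.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.

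Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

Su, L. and Jin, S. (2010). Profile quasi-maximum likelihood estimation of partially linear spatial autoregressive models. \emph{J. Econometrics} 157, 18--33.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
\par}

\appendix

\section{Preliminary lemmas}

The constants $C$ and $c$ may change from line to line. For $|r|\le1$, let $T_r$ be the Mehler operator of $\mu$, which multiplies the $k$th Wiener chaos by $r^k$ (Janson, 1997, Chapter 4). It is a contraction of each $\mathcal L^q(\mu)$ and maps $\mathcal H_d$ into itself. By (ii), $\E[\varphi(X_j)\mid X_i]=T_{R_{ij}}\varphi(X_i)$. For a deterministic matrix $M$ we put
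$$T_M\varphi=\frac1N\sum_{i,j}M_{ij}T_{R_{ij}}\varphi,\qquad Z_M(\varphi)=M\bm\varphi-\big(T_M\varphi(X_i)\big)_{i\le N}.$$
Then $\|T_M\varphi\|_q\le\|M\|_*\|\varphi\|_q$, $T_M\mathcal H_d\subset\mathcal H_d$, and
\begin{equation}\label{orth}
\E[Z_M(\varphi)^\top\bm\psi]=0\qquad\text{for all }\varphi,\psi\in\mathcal L^2(\mu).
\end{equation}
Hence the minimum defining $L_N$ is attained at $g=T_Gf$, and $L_N=N^{-1}\E|Z|^2$ with $Z=Z_G(f)$.

If $f$ ranges over a compact set $\mathcal F$, then $g$ stays in a compact subset of $\mathcal L^2(\mu)$, whatever $N$ and $\rho$. Indeed, $g$ lies in a fixed multiple of the closed absolutely convex hull of the compact set $\{T_rf:|r|\le1,\ f\in\mathcal F\}$. Writing $\Pi_d$ for the orthogonal projection of $\mathcal L^2(\mu)$ on $\mathcal H_d$, it follows that $\Pi_df\to f$ and $\Pi_dg\to g$ in $\mathcal L^2(\mu)$, uniformly.

\begin{lemma}\label{lem:mom}
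Assume I(i), (ii) and (iv). Let $M,M'$ be deterministic, with $\|M\|_*$ and $\|M'\|_*$ bounded.
\begin{itemize}
\item[(a)] $\operatorname{Var}(\bm\varphi^\top M\bm\psi)\le CN\|\varphi\|_4^2\|\psi\|_4^2$, $\ \E(\bm\varphi^\top M\eps)^2\le CN\|\varphi\|_2^2$, and $\operatorname{Var}(\eps^\top M\eps)\le CN$.
\item[(b)] If $M$ is $A(\rho)$ or $\partial_\rho A(\rho)$, then $\tr M=0$. If moreover $\int\varphi\,\mathrm d\mu=0$, then $|\E\bm\varphi^\top M\bm\psi|\le C\sqrt N\|\varphi\|_2\|\psi\|_2$.
\item[(c)] Let $\mathcal H\subset\mathcal L^4(\mu)$ be a fixed finite-dimensional space, with orthogonal projection $\Pi$, and let $\|\varphi\|_4$ be bounded. The least squares fit of $M\bm\varphi+M'\eps$ in $\mathcal H$ is $\Pi T_M\varphi+\hat a$, where $\hat a\in\mathcal H$ has norm $O_{\PP}(N^{-1/2})$.
\item[(d)] Let $\zeta\sim\mathcal N(0,I)$, let $M$ be symmetric, and let $z$ be deterministic with $N^{-1}(|z|^2+2\|M\|_F^2)\to v$. Then $N^{-1/2}(z^\top\zeta+\zeta^\top M\zeta-\tr M)$ converges in law to $\mathcal N(0,v)$.
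\end{itemize}
\end{lemma}

\begin{proof}
(a) The maximal correlation between two jointly Gaussian families equals their maximal linear correlation (Kolmogorov and Rozanov, 1960). For $i\ne j$, a sum of linear functionals of $X_i$ and of $X_j$ has variance at least $1-\bar r$ times the sum of the two variances. The maximal correlation between $(X_i,X_j)$ and $(X_k,X_l)$ is thus at most
$$(|R_{ik}|+|R_{il}|+|R_{jk}|+|R_{jl}|)/(1-\bar r).$$
Multiply this by $|M_{ij}M_{kl}|\,\|\varphi\|_4^2\|\psi\|_4^2$ and sum over the four indices. This gives the first bound. The other two follow from the independence of the errors.

(b) The entries of $M$ sum to zero on each shell, in particular on the diagonal. Writing $\varphi_k,\psi_k$ for the chaos components, we have $\E\varphi(X_i)\psi(X_j)=\chi(R_{ij})$ with $\chi(r)=\sum_{k\ge1}r^k\langle\varphi_k,\psi_k\rangle$. Pairs outside the shells contribute nothing, since $\chi(0)=0$, and neither does the diagonal. On $[-\bar r,\bar r]$, $\chi$ is Lipschitz with constant $C\|\varphi\|_2\|\psi\|_2$. The other shells therefore contribute at most $CN^{-1/2}\|\varphi\|_2\|\psi\|_2\sum_{i,j}|M_{ij}|$.

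(c) Take an orthonormal basis $(b_l)$ of $\mathcal H$. By (a), its empirical Gram matrix is the identity plus $O_{\PP}(N^{-1/2})$, and $N^{-1}\bm b_l^\top(M\bm\varphi+M'\eps)=\langle b_l,T_M\varphi\rangle+O_{\PP}(N^{-1/2})$.

(d) Diagonalize $M$. For $j\ge3$, the $j$th cumulant of $z^\top\zeta+\zeta^\top M\zeta$ is bounded by $C_j(|z|^2+N)$, so it vanishes after normalization.
\end{proof}

The lower bounds rest on the following construction. By (iii), we can center and orthonormalize $m_{1,1},\dots,m_{1,J}$. This gives a standard Gaussian vector $\xi(X)\in\mathbb R^J$ with coordinates in $\Sigma_J$. Let $J\ge k\ge2$ be integers and let $0<\delta\le1$, all possibly depending on $N$, with
\begin{equation}\label{scales}
J\delta^2/\ln N\to\infty,\qquad\delta^k\le N^{-3}.
\end{equation}
Put $\hat R_{ij}=J^{-1}\xi(X_i)^\top\xi(X_j)$ and $\mathcal E=\{\max_{i,j}|\hat R_{ij}-R_{ij}|\le\delta\}$. Each $\hat R_{ij}$ is an average of $J$ independent subexponential variables with mean $R_{ij}$. By Bernstein's inequality, $\PP(\mathcal E^c)\le2N^2e^{-cJ\delta^2}\to0$.

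\begin{lemma}\label{lem:prior}
Let $C_0$ be a fixed integer, and let $\Psi(x)=\sum_{l=k}^{C_0k}c_lx^l$ with $\sum_l|c_l|\le C_0^k$. Put $\Psi^+(x)=\sum_l|c_l|x^l$. For $|h|\le\tau$ there is a random $\mathcal M_J$-measurable functional $\gamma=\gamma_{\tau,h}\in\Sigma_{C_0kJ}$, independent of the curves and the errors, such that:
\begin{itemize}
\item[(a)] given the curves, $\bm\gamma\sim\mathcal N(0,\ \tau\Psi^+[\hat R]+h\Psi[\hat R])$;
\item[(b)] $\E\|\gamma\|_4\le C^k\sqrt\tau$ and $\|\gamma\|_\omega\le2\omega_{C_0kJ}\|\gamma\|_4$;
\item[(c)] on $\mathcal E$, $\|\Psi^+[\hat R]\|_*\le C^k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma_l\in(\mathbb R^J)^{\otimes l}$ be independent tensors with independent standard normal entries, and set
$$\gamma(x)=\sum_l(\tau|c_l|+hc_l)^{1/2}J^{-l/2}\langle\Gamma_l,\xi(x)^{\otimes l}\rangle .$$
This gives (a). The shuffle identity gives $\gamma\in\Sigma_{C_0kJ}$, hence the second part of (b). For $l\le2C_0k$, since $k\le J$,
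$$\E(|\xi|^2/J)^l=\prod_{j<l}(1+2j/J)\le e^{l^2/J}\le C^k.$$
Therefore $\E\|\gamma\|_4^4\le12\tau^2\,\E\,\Psi^+(|\xi|^2/J)^2\le C^k\tau^2$. Finally, on $\mathcal E$ we have $|\hat R_{ij}|\le2$, so $|\Psi^+(\hat R_{ij})|\le C^k|\hat R_{ij}|^k\le(2C)^k(|R_{ij}|+\delta^k)$. Summing over $j$ gives (c).
\end{proof}

For an admissible $\omega$, choose $\lambda=\lambda_N\to\infty$ so slowly that $\lambda\le\ln N$ and $\ln\omega_{\lceil\lambda\ln^2N\rceil}=o(\ln N)$. This is possible because $\ln\omega_D=o(\sqrt D)$. Set
\begin{equation}\label{choice}
J=\lceil\lambda\ln N\rceil,\qquad\delta=\lambda^{-1/3},\qquad k=\lceil9\ln N/\ln\lambda\rceil .
\end{equation}
Then (\ref{scales}) holds, $k\to\infty$ and $k=o(\ln N)$. In particular, $C^k\omega_{C_0kJ}\le N^{o(1)}$ for all fixed $C$ and $C_0$.

We also use the Bernstein polynomial $\beta_k(y)=\sum_{l=k}^{2k-1}\binom{2k-1}{l}y^l(1-y)^{2k-1-l}$. It is divisible by $y^k$, maps $[0,1]$ into itself, and satisfies
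\begin{equation}\label{beta}
1-\beta_k(y)=\beta_k(1-y),\qquad|\beta_k(y)|\le(8|y|)^k\quad\text{for }|y|\le1 .
\end{equation}

\begin{lemma}\label{lem:poly}
Make the choice (\ref{choice}). For every continuous $\Phi$ vanishing near $0$, there are polynomials $\Psi$ as in Lemma \ref{lem:prior} such that $\|\Psi[\hat R]-\Phi[R]\|_*\to0$, uniformly on $\mathcal E$.
\end{lemma}

\begin{proof}
Extend $\Phi$ continuously to $[-2,2]$, and suppose that it vanishes on $[-a,a]$. Fix an integer $\nu$ such that $q(x)=1-(1-x^2/4)^\nu$ is at least $15/16$ for $a\le|x|\le2$. Since $k\to\infty$, there are polynomials $\Phi_N\to\Phi$, uniformly on $[-2,2]$, with degree at most $k$ and sum of absolute coefficients at most $2^k$. Put $\Psi=\Phi_N\cdot(\beta_k\circ q)$. This polynomial has the required form, and (\ref{beta}) gives
$$\sup_{[-2,2]}|\Psi-\Phi|\le\sup_{[-2,2]}|\Phi_N-\Phi|+2^{-k}\sup_{[-2,2]}|\Phi|\to0 .$$

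Let $b=\min(a,1/(4\nu))$. Each row has at most $\|R\|_*/b$ entries with $|R_{ij}|>b$. By uniform continuity of $\Phi$, they contribute $o(1)$. For the other entries, $\Phi(R_{ij})=0$ and, for large $N$, $|\hat R_{ij}|\le1/(2\nu)$. On this range $8q(x)\le2\nu x^2\le|x|$, so
$$|\Psi(\hat R_{ij})|\le C(|R_{ij}|+\delta)^k\le C\big(2^{2-k}|R_{ij}|+2^kN^{-3}\big).$$
The sum of these bounds over $j$ tends to $0$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

Pass to a subsequence along which the $\limsup$ is a limit, and fix $\eta\in(0,1)$. Matrices are evaluated at $\rho^*$. Take $\Phi$ from (v). Take $d$ such that $g=T_Gf^*$ satisfies $\|g-\Pi_dg\|_2^2\le\eta$ for all $N$. Put $\psi=\Pi_dg$, $z=G\bm f^*-\bm\psi$ and $F=G^s-\Phi[R]$. Then $\|F\|_*$ is bounded, because $|\Phi(x)|\le C|x|$. By (\ref{orth}) and Lemma \ref{lem:mom}(a), $|z|^2/N=L_N+\|g-\psi\|_2^2+o_{\PP}(1)$. Along a further subsequence, therefore,
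$$\frac{|z|^2}{N\sigma^2}+\frac2N\|F\|_F^2\longrightarrow\I_\eta\le\I+C\sqrt\eta\qquad\text{in probability},$$
where $\I_\eta$ is a constant and $C$ does not depend on $\eta$.

\emph{The submodel.} Apply Lemma \ref{lem:poly} to $-2\sigma^2\Phi$ to obtain $\Psi$. For fixed $t\in\mathbb R$, let $h=t/\sqrt N$ and $\tau=N^{-1/3}$, so that $|h|\le\tau$ for large $N$. Let $\Q_t$ be the law of the data, averaged over $\gamma$, when
$$\rho=\rho^*+h,\qquad f=f^*-h\psi+\gamma_{\tau,h}.$$
The function $\psi$ is bounded in the finite-dimensional space $\mathcal H_d\subset\Sigma_{d^2}$, and $\E\|\gamma\|_\omega\le N^{-1/6+o(1)}$. Hence $(\rho,f)\in\mathcal U_\kappa$ with probability tending to one.

\emph{Local asymptotic normality.} The law of the curves does not depend on $t$. Given the curves, $\Y$ is in one-to-one correspondence with $W=S(\rho^*)\Y-\bm f^*$. With $K=(I-hG)^{-1}$ we have $W=hKz+K(\bm\gamma+\eps)$. Under $\Q_t$, $W$ is thus conditionally Gaussian, with mean $hKz$ and covariance
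$$\Omega_t=K\big(\sigma^2I+\tau\Psi^+[\hat R]+h\Psi[\hat R]\big)K^\top .$$
On $\mathcal E$, Lemmas \ref{lem:prior}(c) and \ref{lem:poly} give, with remainders in operator norm,
$$\Omega_0=\sigma^2I+o(1),\qquad\Omega_0^{-1/2}\Omega_t\Omega_0^{-1/2}=I+h\{2F+o(1)\}.$$
The term $h\cdot o(1)$ has Frobenius norm $o(1)$.

If $|a|$ and $\|M\|_F$ are bounded and $M\to0$ in operator norm, the log-likelihood ratio of $\mathcal N(a,I+M)$ to $\mathcal N(0,I)$ at $\zeta\sim\mathcal N(0,I)$ equals
$$a^\top\zeta+\tfrac12(\zeta^\top M\zeta-\tr M)-\tfrac12|a|^2-\tfrac14\|M\|_F^2+o_{\PP}(1).$$
Taking $\zeta=\Omega_0^{-1/2}W$, we obtain under $\Q_0$
$$\ln\frac{\mathrm d\Q_t}{\mathrm d\Q_0}=t\Delta_N-\frac{t^2}2\I_\eta+o_{\PP}(1),\qquad\Delta_N=\frac{z^\top\zeta/\sigma+\zeta^\top F\zeta-\tr F}{\sqrt N}.$$
By Lemma \ref{lem:mom}(d), applied given the curves, $\Delta_N$ converges in law to $\mathcal N(0,\I_\eta)$.

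\emph{Conclusion.} If $\I_\eta>0$, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), with the loss $\mathbf 1\{|x|>c\}$, states that
$$\inf_{\mathcal T\subset\mathbb R\text{ finite}}\ \limsup_N\ \min_{t\in\mathcal T}\Q_t\big(|\sqrt N(\hat\rho-\rho^*)-t|\le c\big)\le\PP\big(|\mathcal N|\le c\sqrt{\I_\eta}\big).$$
If $\I_\eta=0$, the $\Q_t$ merge in total variation, and the same inequality follows by taking many values of $t$ more than $2c$ apart. Each probability on the left is at least the infimum over $\mathcal U_\kappa$ in the theorem, minus $o(1)$. Letting $\eta\to0$ ends the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:qmle}}

Write $R^{\circ k}$ for the entrywise power. From any subsequence, extract one along which $a_k=\lim N^{-1}\tr(HR^{\circ k})$ exists for every $k$. Let $k_0=\lceil72s\rceil+2$.

We claim that $a_k\ne0$ for some $k\ge k_0$. Otherwise, approximating $\Phi(x)/x^{k_0}$ uniformly by polynomials shows that $N^{-1}\tr(H\Phi[R])\to0$ for every continuous $\Phi$ vanishing near $0$. By (v), $N^{-1}\tr(HB)\to0$. But $2N^{-1}\tr(HB)=\I_N^{\rm cl}-\I_N$, a contradiction.

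Fix such a $k$, and take $J=\lceil N^{1/(8s)}\rceil$, $\delta=J^{-1/3}$ and $\Psi(x)=x^k$. Then (\ref{scales}) holds. For $t>0$, let $\Q_t$ be the averaged law of the data when $\rho=\rho^*$ and $f=f^*+\gamma_{\tau,0}$, with $\tau=t/\sqrt N$. By Lemma \ref{lem:prior}(b), $\E\|\gamma\|_\omega=O(N^{-1/8})$. On $\mathcal E$,
$$\|\hat R^{\circ k}-R^{\circ k}\|_*\le k2^k\big(\delta\|R\|_*+N\delta^k\big)\to0 .$$
Given the curves, $W=S(\rho^*)\Y-\bm f^*$ has law $\mathcal N(0,\sigma^2(I+M))$, where $M=\tau\hat R^{\circ k}/\sigma^2$. On $\mathcal E$, $\|M\|_F$ is bounded and $M\to0$ in operator norm. The second moment of the likelihood ratio with respect to $\mathcal N(0,\sigma^2I)$, which equals $\det(I-M^2)^{-1/2}$, is therefore bounded. Thus $\Q_t$ is contiguous to $\PP_{\rho^*,f^*}$, and (\ref{qmle}) holds under $\Q_t$ with $W$ in place of $\eps$.

On $\mathcal E$, the conditional mean of $N^{-1/2}(z^\top W+W^\top HW)$ tends to $ta_k$, because $\tr H=0$. For large $N$, its conditional variance is at most $C(1+|z|^2/N)$, with $C$ independent of $t$. The law of $(z,c_N)$ does not depend on $t$. By Chebyshev's inequality,
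$$\lim_{t\to\infty}\limsup_N\Q_t\big(\sqrt N|\hat\rho-\rho^*|\le c\big)=0 .$$
Since $\|\gamma\|_\omega\le\kappa$ with probability tending to one, the theorem follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:upper}}

We write $f$ for $f^*$, and $G,A,g,Z$ for the objects at the true parameter. The tuning integers are fixed for the moment, and all stochastic orders are uniform over $\Theta$. Call a random quantity $x$ \emph{negligible} if, for every $\eta>0$,
$$\lim_{d\to\infty}\limsup_{n\to\infty}\limsup_{N\to\infty}\ \sup_\Theta\PP(|x|>\eta)=0 .$$
By a diagonal argument, finitely many negligible quantities are all $o_{\PP}(1)$ along suitable sequences $d,n\to\infty$.

\emph{The preliminary estimator.} Take $d_0=d$ in this paragraph. Let $a=\rho^*-\rho$ and $K=S(\rho)S(\rho^*)^{-1}=I+aG$. We have $S(\rho)\Y=K(\bm f+\eps)$. By Lemma \ref{lem:mom}(c) and the uniform convergence of $\Pi_df$ and $\Pi_dg$, the quantity
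$$\sup_{\rho\in\mathcal R}N^{-1/2}\big|(I-\mathsf P_d)S(\rho)\Y-K\eps-aZ\big|$$
is negligible. Let $\lambda_i$ be the eigenvalues of $K^\top K$, which lie in $[1/C,C]$, and let $\bar\lambda$ be their mean. By Lemma \ref{lem:mom}(a), $N^{-1}|K\eps+aZ|^2=\sigma^2\bar\lambda+a^2L_N+o_{\PP}(1)$. Up to a negligible term, uniformly in $\rho$,
$$\frac{\ell(\rho)-\ell(\rho^*)}N\le-\frac12\ln\bar\lambda+\frac1{2N}\sum_i\ln\lambda_i\le-\frac cN\|K^\top K-\bar\lambda I\|_F^2\le-c'a^2 .$$
The last two steps use the strong concavity of the logarithm and (vi). Hence $\tilde\rho-\rho^*=o_{\PP}(1)$ for a suitable sequence $d_0\to\infty$, which we now keep fixed.

\emph{Residuals and instrument.} Let $E_n$ be the conditional expectation under $\mu$ given the $n$th partition. The partitions are nested and generate the Borel $\sigma$-field. By martingale convergence and compactness, $\|f-E_nf\|_4$ and $\|g-E_ng\|_2$ tend to $0$ uniformly. Put
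$$e=(I-\Pi_d)(f-E_nf),\qquad e'=(I-\Pi_d)(g-E_ng),\qquad\varphi=\Pi_df .$$
The function $e$ is centered. For fixed $d$, $\|\varphi\|_4$ is bounded, while $\|e\|_4$ and $\|e'\|_2$ tend to $0$ uniformly as $n\to\infty$.

Write $\hat u(\rho)=\hat u-(\rho-\rho^*)\hat v$, where $\hat v=(I-\mathsf P_d)(I-\mathsf C_n)G(\bm f+\eps)$. Applying Lemma \ref{lem:mom}(c) to $\mathsf C_n$ and then to $\mathsf P_d$ gives
\begin{equation}\label{resid}
\hat u=\eps+\bm e+\hat{\bm a},\qquad\hat v=G\eps+Z+\bm e'+\hat{\bm a}' .
\end{equation}
Here $\hat a$ and $\hat a'$ lie in a fixed finite-dimensional subspace of $\mathcal L^4(\mu)$, and have norm $O_{\PP}(N^{-1/2})$. Likewise $\mathsf P_dS(\tilde\rho)\Y=\hat{\bm\varphi}$, with $\hat\varphi=\varphi+o_{\PP}(1)$ in $\mathcal H_d$. Since $T_{G(\tilde\rho)}\hat\varphi\in\mathcal H_d$ and $\mathsf P_d\hat u(\rho)=0$, we may replace $\hat z$ in $U$ by $\tilde Z=Z_{G(\tilde\rho)}(\hat\varphi)$.

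\emph{The value $U(\rho^*)$.} Let $b,b'$ be deterministic and bounded in $\mathcal L^4(\mu)$. Let $\Lambda(\rho)$ be any of the processes
$$Z_{G(\rho)}(b)^\top\eps,\qquad Z_{G(\rho)}(b)^\top\bm b',\qquad(\eps+\bm e)^\top A(\rho)\bm b,\qquad(\eps+\bm e)^\top A(\rho)(\eps+\bm e).$$
By (\ref{orth}) and Lemma \ref{lem:mom}(a)-(b), $\E\Lambda(\rho)^2+\E\Lambda'(\rho)^2=O(N)$, uniformly in $\rho$. Moreover,
$$|\Lambda(\tilde\rho)-\Lambda(\rho^*)|^2\le|\tilde\rho-\rho^*|\int_{\mathcal R}\Lambda'(\rho)^2\,\mathrm d\rho=o_{\PP}(N).$$
Expand $\hat\varphi$ and $\hat a$ in fixed bases. The terms of $U(\rho^*)$ that contain $\hat a$ are then $O_{\PP}(1)$, and
$$U(\rho^*)=Z_G(\varphi)^\top(\eps+\bm e)+(\eps+\bm e)^\top A(\eps+\bm e)+o_{\PP}(\sqrt N).$$
By (\ref{orth}) and Lemma \ref{lem:mom}(a)-(b) again, the sum of the first two terms differs from $Z^\top\eps+\eps^\top A\eps$ by a variable whose second moment is at most
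$$CN\big(\|\varphi-f\|_2^2+\|\varphi\|_4^2\|e\|_4^2+\|e\|_2^2+\|e\|_4^4\big),$$
where $C$ does not depend on $d$ or $n$. Hence $N^{-1/2}\{U(\rho^*)-Z^\top\eps-\eps^\top A\eps\}$ is negligible.

\emph{The slope.} We have $U(\rho^*+x)=U(\rho^*)-xU_1+x^2U_2$, where
$$U_1=\tilde Z^\top\hat v+2\hat v^\top A(\tilde\rho)\hat u,\qquad|U_2|\le C|V\Y|^2=O_{\PP}(N).$$
By (\ref{resid}) and the consistency of $\tilde\rho$, the norms $|\hat u-\eps|$, $|\hat v-G\eps-Z|$ and $|\tilde Z-Z|$ are negligible after division by $\sqrt N$. Up to a negligible term, therefore,
$$\frac{U_1}N=\frac{Z^\top(Z+G\eps)+2(Z+G\eps)^\top A\eps}N=L_N+\frac{2\sigma^2}N\tr(G^\top A)+o_{\PP}(1).$$
As $\tr(BA)=0$, we have $\tr(G^\top A)=\|A\|_F^2$. The right-hand side is thus $\sigma^2\I_N+o_{\PP}(1)$.

\emph{Conclusion.} Choose $d,n\to\infty$ so that all these negligible quantities are $o_{\PP}(1)$. With probability tending to one, $U$ has a root at $\rho^*+\{1+o_{\PP}(1)\}U(\rho^*)/U_1$. The other root, if any, is at distance at least $U_1/(2|U_2|)$ from $\rho^*$, which is bounded away from $0$ in probability. Since $\tilde\rho$ is consistent, $\hat\rho$ is the first root, and
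$$\sqrt N(\hat\rho-\rho^*)=\frac{Z^\top\eps+\eps^\top A\eps}{\sigma^2\I_N\sqrt N}+o_{\PP}(1).$$
Given the curves, the numerator is centered, with variance $\sigma^2|Z|^2+2\sigma^4\|A\|_F^2=N\sigma^4\{\I_N+o_{\PP}(1)\}$. Lemma \ref{lem:mom}(d), applied along subsequences, gives the normal limit. Finally, $-U'(\hat\rho)/N=\sigma^2\I_N+o_{\PP}(1)$ and $|\hat u(\hat\rho)|^2/N=\sigma^2+o_{\PP}(1)$, so $\hat\I-\I_N=o_{\PP}(1)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:pairs}}

\emph{Lower bound.} Make the choice (\ref{choice}). Put $q(x)=x(1-x)/\{r(1-r)\}$ and $\Psi=2\sigma^2\beta_k\circ q$. We have $q(0)=q(1)=0$ and $q(r)=1$. By (\ref{beta}), on $\mathcal E$ every entry of $\Psi[\hat R]-2\sigma^2V$ is at most $C(C\delta)^k\le N^{-3+o(1)}$ in absolute value.

Let $h=2N^{-1/4-\eta}$, and compare $(\rho,f)=(0,\gamma_{h,h})$ with $(\rho,f)=(h,\gamma_{h,0})$. By Lemma \ref{lem:prior}, both functionals are $\mathcal M_J$-measurable and satisfy $\omega_{C_0kJ}\|\gamma\|_4=o_{\PP}(1)$. They therefore belong to $\mathcal F$ with probability tending to one. Given the curves, $\Y$ is centered Gaussian in both cases, with respective covariances
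$$\sigma^2I+h\Psi^+[\hat R]+h\Psi[\hat R]\qquad\text{and}\qquad(I-hV)^{-1}\big(\sigma^2I+h\Psi^+[\hat R]\big)(I-hV)^{-1}.$$
The first is at least $\sigma^2I$. On $\mathcal E$, their difference has operator norm at most $(h^2+hN^{-2})N^{o(1)}=o(N^{-1/2})$, hence Frobenius norm $o(1)$. The two averaged laws thus merge in total variation. Their values of $\rho$ differ by $h$, which proves the first claim.

\emph{Upper bound.} Now let $J=\lceil N^\eta\rceil$, and let $\xi$ be a centered orthonormal basis of the linear functionals $m_{a,l}$, $a\le p$, $l\le J$. Label the sites of a pair $1$ and $2$. Let $w$ be the derivative in $r$ of the log-density of $(\xi(X_1),\xi(X_2))$. It is a sum of at most $pJ$ independent, identically distributed, centered subexponential variables. The marginal laws do not depend on $r$, and the remaining Gaussian coordinates are independent of $(\xi(X_1),\xi(X_2))$. Hence $\E[w\mid X_1]=\E[w\mid X_2]=0$.

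Complete $\xi$ to an orthonormal basis of the Gaussian space, and let $f_\alpha$ be the coefficients of $f$ on the normalized Hermite products. Let $|\alpha|$ be the total degree and $|\alpha|_\xi$ the degree in $\xi$. Then
$$\chi:=\operatorname{Cov}(f(X_1),f(X_2))=\sum_{\alpha\ne0}r^{|\alpha|}f_\alpha^2,\qquad b:=\E[wf(X_1)f(X_2)]=\sum_\alpha|\alpha|_\xi\,r^{|\alpha|-1}f_\alpha^2 .$$
The terms with $\alpha\neq0$ and $|\alpha|_\xi=0$ are orthogonal to $\mathcal L^2(\mathcal M_J)$. It follows that $0\le\chi\le b+\omega_J^{-2}$.

With $u_i=f(X_i)+\varepsilon_i$, we have $Y_1=(u_1+\rho u_2)/(1-\rho^2)$, and symmetrically for $Y_2$. Put $\vartheta=2\rho/(1+\rho^2)$. A direct computation gives
$$\E[wY_1Y_2]=\frac{(1+\rho^2)b}{(1-\rho^2)^2}\ge b,\qquad\E[wY_1^2]=\vartheta\,\E[wY_1Y_2],\qquad|\operatorname{Corr}(Y_1,Y_2)-\vartheta|\le\frac{2\chi}{\sigma^2}.$$
Let $e_N=(J/N)^{1/4}\ln N$, and let $\hat m_{12}$ and $\hat m_{11}$ be the averages of $wY_1Y_2$ and $wY_1^2$ over the independent pairs. The $Y_i$ have bounded fourth moments, and $\PP(|w|>\sqrt J\ln^2N)\le2e^{-c\ln^2N}$. Truncating $w$ at this level shows that both averages have error $O_{\PP}(e_N^2)$, uniformly over $\mathcal R\times\mathcal F$.

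If $\hat m_{12}>e_N$, estimate $\vartheta$ by $\hat m_{11}/\hat m_{12}$. The error is at most $|\hat m_{11}-\vartheta\hat m_{12}|/e_N=O_{\PP}(e_N)$. Otherwise $b\le e_N+O_{\PP}(e_N^2)$, and we estimate $\vartheta$ by the empirical correlation of $Y_1$ and $Y_2$. The error is then $O_{\PP}(e_N+e_N^2+\omega_J^{-2})$. We may assume that $\eta<1$, so both errors are $o_{\PP}(N^{-1/4+\eta})$. The map $\rho\mapsto\vartheta$ has a Lipschitz inverse on $\mathcal R$. Projecting the estimate on its range and inverting proves the second claim. \hfill$\blacksquare$

\end{document}
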